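# Metric Learning From Hard Triplets Needs Quadratically Many Mining Rounds in the Worst Case

Claude

*Autonomous unpublished manuscript*

***Abstract*— Large margin metric learners, including the Bayesian method of Wang and Tan, train on the triplets that violate the margin under a current metric and discard the rest. We determine the worst-case price of this practice on noise-free triplets in $R^D$. A learner may mine for $T$ rounds, receives every violating triplet in each round, and must return one Mahalanobis metric. If it mines with positive definite matrices, its minimax error is exactly $1/(T+1)$ for $T<D(D+1)/2$ and zero afterwards. The lower bound holds for randomized learners and for every sample size. In particular, no inference method can guarantee error below $1/2$ after a single filtering step. If singular matrices are allowed, zero error still requires $(D-2)(D-3)/2$ rounds. These bounds rely on very small margins. When the triplets have a known relative margin $\rho$, mining with random rank-one metrics reaches expected error $\epsilon$ in $O(\sqrt D\log(2/\rho)\log(2/\epsilon))$ rounds.**

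***Index Terms*— Distance metric learning, hard triplet mining, round complexity, lower bounds.**

## I. Introduction

Distance metric learning often starts from triplets, each stating that a point should be closer to a second point than to a third. Triplets are abundant and most are easy, so it is common to keep only those on which the current metric fails. The solver for large margin nearest neighbor classification (LMNN) maintains such an active set [2], and deep metric learning depends on similar mining rules [3]–[5].

The Bayesian LMNN of Wang and Tan [1] takes this to the extreme. Its training set is built once, and the triplets that already meet the margin are dropped [1, footnote 2 and Algorithm 1]. The generalization and PAC-learnability statements of [1] treat what remains as an i.i.d. sample, so they concern the filtered distribution. The learnt metric, however, is also used on triplets of the kind that were dropped. We ask whether such guarantees can be extended to all triplets, and how often the filtering must be repeated for this to be possible.

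Earlier work gives upper bounds. Felzenszwalb *et al.* [6] show that mining hard examples terminates. Clarkson's analysis of linear programming [7] shows that adding all violated constraints in each round takes at most as many rounds as there are variables, which here is $M=D(D+1)/2$. Ihara *et al.* [8] apply this LP-type viewpoint to metric learning. Lower bounds are known for learning from counterexamples [9], [10], but there a query returns only one mistake. We know of no earlier lower bound for triplet mining in which all mistakes are returned.

Counting variables does not settle the question. A triplet is a linear constraint of rank at most two, with only $O(D)$ degrees of freedom, and our last result shows that a learner can exploit this. For noise-free triplets we prove the following.

1) With positive definite mining metrics, the minimax error after $T$ rounds is exactly $1/(T+1)$ for $T<M$ and zero for $T\ge M$. An active set version of LMNN attains it.
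2) With arbitrary nonzero positive semidefinite mining metrics, the minimax error is at least $1/(5T)$ for $1\le T<(D-2)(D-3)/2$.
3) With a known relative margin $\rho$, a randomized learner satisfies all $n$ triplets with probability $1-\delta$ after $O(\sqrt D\log(2/\rho)\log(2n/\delta))$ rounds.

The upper bound in 1) is Clarkson's argument. The lower bounds and 3) are the contributions of this paper.

Sec. II defines the model and two learners. Sec. III gives the results, Sec. IV discusses variants of the model, and Sec. V concludes. The proofs are in the appendices.

## II. The Mining Model

### A. Preliminary

Let $D\ge2$ and $M=D(D+1)/2$. For $A\succeq0$ write $|x|_A=(x^TAx)^{1/2}$. We use $|x|$ for the Euclidean norm and $\|A\|$ for the operator norm.

A triplet of points $(x_i,x_j,x_l)$ is recorded as $z=(a,b)$, where $a=x_i-x_j$ and $b=x_i-x_l$. As in [1], triplets are treated as separate examples. The *gap* of $z$ under $A$ is
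$$\Delta_z(A)=|b|_A^2-|a|_A^2=\mathrm{tr}(X_zA),\qquad X_z=bb^T-aa^T. \tag{1}$$
We say that $A$ *satisfies* $z$ if $\Delta_z(A)>0$. A *pool* is a multiset of $n$ triplets. It is *clean* if some $A\succ0$ satisfies all of them. The *error* of $A$ is the fraction of the pool that it does not satisfy.

### B. Learning in Rounds

*Definition 1 ($T$-Round Learner):* The learner knows $n$ and $D$ and may use random coins. In round $t=1,\dots,T$ it chooses a nonzero *probe* $A_t\succeq0$ and receives all triplets of the pool with
$$\Delta_z(A_t)<1. \tag{2}$$
It then outputs a matrix $\hat A\succeq0$. The learner is *definite* if all its probes are positive definite.

Rule (2) is the filter of [1], whose method has $T=1$. We put no limit on computation or memory, and a probe need not fit the triplets already seen. A learner is taken to be defined on every feedback sequence.

### C. Two Learners

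The first learner is LMNN with a hard margin and an active set.

**Algorithm 1** Active Set LMNN

1. Set $W=\emptyset$.
2. For $t=1,\dots,T+1$, let $A_t$ minimize $\|A\|_F$ subject to $A\succeq I$ and $\Delta_z(A)\ge1$ for all $z\in W$. If $t\le T$, probe with $A_t$ and add the returned triplets to $W$.
3. If $T<M$ and some probe returned at most $n/(T+1)$ triplets, output that probe. Otherwise output $A_{T+1}$.

The second learner is designed for pools with a margin.

*Definition 2 (Relative Margin):* A clean pool has relative margin $\rho\in(0,1]$ if some $A\succ0$ obeys
$$\Delta_z(A)\ge\rho\,(|a|^2+|b|^2)\,\mathrm{tr}A \tag{3}$$
for all its triplets $z=(a,b)$.

**Algorithm 2** Mining With Random Rank-One Metrics

1. Set $W=\emptyset$, $J=\lceil\log_2(4/\rho)\rceil$ and $r=\lceil2\sqrt{2D+1}\,\ln(1/\epsilon)\rceil$.
2. For $j=1,\dots,J$:
   - Let $H_j\succ0$ minimize $\mathrm{tr}A-\log\det A$ subject to (3) for all $z\in W$.
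   - Make $r$ probes $\phi\phi^T$ with independent $\phi\sim\mathcal N(0,H_j)$. Add to $W$ every triplet that one of them does not satisfy.
3. Output $\hat A=\sum_{j=1}^J2^jH_j$.

The objective in step 2 is that of information-theoretic metric learning [13]. The probes act as the random hyperplanes of Goemans and Williamson [14].

## III. Theoretic Analysis

### A. What Repeated Mining Achieves

*Theorem 1:* On every clean pool, Algorithm 1 has error at most $1/(T+1)$. If $T\ge M$, its error is zero. (See Appendix A.)

### B. The Exact Lower Bound for Definite Learners

Our hard pools consist of a set $Z_0$ and a chain $z_1,\dots,z_{T+1}$ that can be uncovered only one triplet per round. Chains of this kind are a standard device in oracle lower bounds for optimization [11], [12]. The work lies in building a long one from triplets.

Define the *truncated run* of a learner by applying the filter in round $t$ only to $Z_0,z_1,\dots,z_t$. Call its probes $A_1,\dots,A_T$ and its output $A_{T+1}$. Then $A_t$ depends only on the coins and on $Z_0,z_1,\dots,z_{t-1}$.

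*Lemma 1:* Let the pool be fixed, or random and independent of the coins.

(a) If $\Delta_{z_s}(A_t)\ge1$ for all $t<s\le T+1$, the true run equals the truncated run.

(b) For $m\le T+1$ and $\epsilon>0$, one can multiply $z_1,\dots,z_m$ by deterministic positive factors so that
$$\Pr\big[0<\Delta_{z_s}(A_t)<1\text{ for some }t<s\le m\big]<\epsilon.$$
(See Appendix B.)

*Theorem 2:* Let $1\le T<M$ and $\delta\in(0,1)$. For every definite $T$-round learner there is a clean pool of $T+1$ triplets on which its error is at least $1/(T+1)$ with probability at least $1-\delta$. If $T\le D-1$, the learner need not be definite. (See Appendix C.)

The main step adds a triplet that is barely compatible with the earlier ones. While fewer than $M$ linear conditions are involved, this forces every compatible metric to be almost singular in some direction. A very long vector in that direction then gives a new triplet, which matters for the compatible metrics but is easy for all past probes.

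Theorems 1 and 2 give the minimax expected error of definite learners:
$$\inf_{\text{learners}}\ \sup_{\text{clean pools}}E[\text{error}]=\begin{cases}1/(T+1),&1\le T<M,\\0,&T\ge M.\end{cases} \tag{4}$$

The case $T=1$, $A_1=I$ is easy to picture. With coordinate vectors $e_1,e_2$ and $0<c<1$, take $z_1=(2e_1,e_2)$ and $z_2=(ce_2,2e_1)$. Together they require $c^2A_{22}<4A_{11}<A_{22}$. The filter discards $z_2$, so the learner never finds out how close $c$ is to one.

### C. Singular Probes

The tapering step of [1] can produce singular matrices, so it is natural to allow them as probes. A singular probe may vanish on the direction used above. We therefore need a second construction, in which that direction is random.

*Theorem 3:* Let $1\le T<(D-2)(D-3)/2$ and $\delta\in(0,1)$. For every $T$-round learner there is a clean pool of $T+4D-5$ triplets such that, with probability at least $1-\delta$, the output fails to satisfy one of them. (See Appendix D.)

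Use Theorem 2 for $T<D$ and Theorem 3 for $T\ge D$. The minimax error is then at least $1/(5T)$ throughout this range. More data does not help.

*Corollary 1:* Fix any sample size $n$. Theorems 2 and 3 remain true if the learner mines from $n$ i.i.d. uniform draws from the hard pool, and its error is measured under that uniform distribution. (See Appendix B.)

Consequently, for every one-round learner and every $n$ there is a noise-free distribution on which the generalization error is at least $1/2$ with probability at least $1-\delta$. The distribution-free learnability asserted in [1, Theorem 3] thus cannot be extended to the unfiltered triplets, whatever prior, likelihood or inference method follows the filter.

### D. Pools With a Margin

*Theorem 4:* Let $\epsilon\in(0,1)$. On every pool with relative margin $\rho$, Algorithm 2, given $\rho$, has expected error at most $\epsilon$ after
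$$Jr=O\big(\sqrt D\,\log(2/\rho)\log(2/\epsilon)\big)$$
rounds. For $\epsilon=\delta/n$, its error is zero with probability at least $1-\delta$. The probes can be made positive definite. (See Appendix E.)

If $n$ and $1/\rho$ are polynomial in $D$, this is $O(\sqrt D\log^2D)$ rounds for constant $\delta$, against $M$ in Theorem 1.

### E. Summary

Without a margin, exact consistency takes $M$ rounds with definite probes, and between $M-3D+3$ and $M$ rounds with singular ones. These are worst-case statements. The hard pools have extremely small relative margin, and they depend on the learner, though not on its coins. Theorem 4 shows that no quadratic lower bound is possible for pools of polynomial size with a known inverse polynomial margin. It bounds the number of rounds and does not bound the number of triplets mined.

## IV. Other Variants of the Model

### A. Other Filters and Extra Samples

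If the filter returns only the triplets with $\Delta_z(A_t)\le0$, the lower bound proofs apply without any rescaling. Theorem 4 already uses only these triplets.

Suppose the learner may also inspect $s$ uniformly random triplets without filtering, as in [7]. Add to $Z_0$ many copies of a triplet $(0,u)$ with $u\ne0$, which every positive definite matrix satisfies. With probability close to one the sample contains nothing else. For any fixed $s$, the lower bounds on the rounds needed for zero error therefore persist.

### B. Indefinite Probes and Voting

With indefinite probes, $I$ and $-I$ reveal the whole pool in two rounds. Two rounds also suffice if the output may be a vote. The matrices $A_1,A_2,A_3$ of Algorithm 1 have disjoint sets of mistakes, so their majority orders every triplet correctly, in the spirit of [15]. The quadratic cost arises only because both the probes and the output are metrics.

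## V. Conclusion

Discarding easy triplets loses information that no later inference can recover. In the worst case, the error of mining with positive definite metrics decays exactly as $1/(T+1)$ until round $D(D+1)/2$, and singular metrics save at most $3D-3$ rounds. A known relative margin allows far fewer rounds. We have not determined the exact count for singular probes, or whether the factor $\sqrt D$ in Theorem 4 is necessary.

## Appendix A

*Proof of Theorem 1:*

A large multiple of a positive definite matrix satisfying the pool is feasible in every step. So each $A_t$ exists, and it is unique by strict convexity of $\|A\|_F^2$.

For $t\le T+1$ let $V_t$ be the set of triplets with $\Delta_z(A_t)<1$. These sets are disjoint, because $A_t$ has gap at least one on $V_1,\dots,V_{t-1}$. If $|V_t|>n/(T+1)$ for all $t\le T$, then $|V_{T+1}|<n/(T+1)$. This proves the claim for $T<M$.

For $T\ge M$ we follow [7]. Let $A^*$ be the minimizer for the whole pool. In the $M$-dimensional space of symmetric matrices, the convex set
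$$K=\{A\succeq I:\|A\|_F<\|A^*\|_F\}$$
and the half-spaces $\{\Delta_z\ge1\}$ have no common point. By Helly's theorem, at most $M+1$ of these sets already have none. One of them is $K$, since all the half-spaces contain $A^*$. Hence $A^*$ is also the minimizer for a set $B$ of at most $M$ triplets.

We always have $\|A_t\|_F\le\|A^*\|_F$. So if $V_t\cap B=\emptyset$, uniqueness gives $A_t=A^*$. By disjointness this happens for some $t\le M+1$. From then on no triplet is returned, and $A_{T+1}=A^*$. ∎

## Appendix B

*Proof of Lemma 1:*

(a) If the two runs agree before round $t$, they use the same probe $A_t$. No $z_s$ with $s>t$ passes the filter, so they receive the same feedback.

(b) Choose the factors in order. The matrices $A_t$ with $t<s$ do not depend on the factor $\lambda$ of $z_s$ or on later factors. Also $\Pr[0<\lambda^2\Delta_{z_s}(A_t)<1]\to0$ as $\lambda\to\infty$. Take each factor large enough and apply a union bound. ∎

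*Proof of Corollary 1:*

The number of times each position of the pool is drawn does not depend on the triplets placed there. Treat these counts as part of the coins, and let the filter return each triplet with its count. Lemma 1 and Appendices C and D then apply unchanged. ∎

## Appendix C

*Proof of Theorem 2:*

Put $\epsilon=\delta/(T+2)$, $m=\min(T,D-1)$ and $Z_0=\emptyset$. Fix a unit vector $u$. All matrices $A_t$ refer to the truncated run.

**Step 1: the first $m$ triplets.** Let $g_1,\dots,g_m$ be independent uniform unit vectors. For a large $\Lambda$ put
$$h_0=u,\qquad h_k=\Lambda^{m+1-k}g_k,\qquad z_k=(h_k,h_{k-1})\quad(1\le k\le m).$$
For $t\le k$, the probe $A_t$ is independent of $g_k$. If $\phi$ is its top unit eigenvector, then $|g_k|_{A_t}\ge\|A_t\|^{1/2}|\phi^Tg_k|$. So we can fix $\Lambda$, depending only on $D$ and $\epsilon$, such that with probability above $1-\epsilon/2$,
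$$\Lambda|g_k|_{A_t}>\|A_t\|^{1/2}\quad\text{for all }t\le k\le m .$$
On this event $A_t$ satisfies $z_s$ whenever $t<s\le m$, and $|h_m|_{A_t}>|u|_{A_t}$ for all $t\le m$. The probability bound holds however the triplets are scaled.

Rescale by Lemma 1(b) with $\epsilon/2$. By averaging, we can fix $g_1,\dots,g_m$ so that $h_0,\dots,h_m$ are linearly independent and, with probability above $1-\epsilon$ over the coins,
$$\Delta_{z_s}(A_t)\ge1\ \ (t<s\le m),\qquad |h_m|_{A_t}>|u|_{A_t}\ \ (t\le m). \tag{5}$$

**Step 2: an invariant.** Given $z_1,\dots,z_k$, define
$$K_k=\{A\succeq0:\ |u|_A=1,\ \Delta_{z_s}(A)\ge0\text{ for }s\le k\},\qquad \nu_k(b)=\sup_{A\in K_k}|b|_A .$$
For $m\le k\le T$ we maintain the following statement.

$(I_k)$: The triplets $z_1,\dots,z_k$ are clean, and there is a vector $b$, not parallel to $u$, with $\nu_k(b)=1$ and
$$\Pr\big[\,|b|_{A_t}>|u|_{A_t}\text{ for all }t\le k\,\big]>1-\epsilon. \tag{6}$$

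The first $m$ triplets say that $|h_m|_A<\dots<|h_0|_A$. The lengths of independent vectors can be prescribed freely, so these triplets are clean and $\nu_m(h_m)=1$. By (5), $(I_m)$ holds with $b=h_m$.

Given $(I_k)$, the next triplet will have the form
$$z_{k+1}=(\lambda cu,\lambda b),\qquad 0<c<1. \tag{7}$$
The positive definite matrices in $K_k$ that satisfy $z_1,\dots,z_k$ are dense in $K_k$, since any point can be mixed with one of them. As $\nu_k(b)=1$, one of them has $|b|_A>c$. So the extended list is clean for every $c<1$. Once $c$ is fixed, (6) lets us choose $\lambda$ so that
$$\Pr\big[\Delta_{z_{k+1}}(A_t)\ge1\text{ for all }t\le k\big]>1-\epsilon. \tag{8}$$

**Step 3: from $(I_k)$ to $(I_{k+1})$ for $k<T$.** This step occurs only when $T\ge D$, so $m=D-1$. Then $h_0,\dots,h_m$ is a basis whose vectors have length at most one on $K_k$. Hence $K_k$ is compact and $\nu_k$ is a norm.

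The space $L=\mathrm{span}(uu^T,X_{z_1},\dots,X_{z_k})$ has dimension at most $k+1\le T<M$. Matrices of the form $bb^T$ span all symmetric matrices, so $\{b:bb^T\in L\}$ is a proper algebraic subset of $R^D$. By Fatou's lemma, (6) is an open condition on $b$. After perturbing and renormalizing $b$, we may therefore assume $bb^T\notin L$.

Consider the nonempty convex set $F=\{A\in K_k:|b|_A=1\}$. It contains no positive definite matrix. Indeed, there is a symmetric $Y\perp L$ with $b^TYb>0$. If $A\in F$ were positive definite, then $A+sY\in K_k$ for small $s>0$, contradicting $\nu_k(b)=1$.

Take an element of $F$ of maximal rank and a nonzero vector $w$ in its kernel. Its average with any other element of $F$ has no larger rank, so $w$ lies in the kernel of every element of $F$. In particular $w$ is not parallel to $u$.

With (7), we have $K_{k+1}=\{A\in K_k:|b|_A\ge c\}$. As $c\uparrow1$ these compact sets decrease to $F$, so the positive number $\nu_{k+1}(w)$ tends to zero. The probes $A_1,\dots,A_{k+1}$ do not depend on $z_{k+1}$. They are positive definite, so $|w|_{A_t}>0$ for each of them. For $c$ close to one, the vector $w/\nu_{k+1}(w)$ therefore establishes $(I_{k+1})$. This is the only use of definiteness.

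**Step 4: the last triplet.** Take $b$ from $(I_T)$, and choose $\phi$ with $\phi^Tu=0$ and $\phi^Tb\ne0$. Suppose $A\succeq0$ satisfies $z_1,\dots,z_T$. Then $|u|_A>0$, and for small $s>0$ the matrix $(A+s\phi\phi^T)/|u|_A^2$ lies in $K_T$. Since $\nu_T(b)=1$, we get the strict inequality $|b|_A<|u|_A$.

The output $A_{T+1}$ does not depend on $z_{T+1}$. Define $z_{T+1}$ by (7). If the output satisfies the whole pool, then
$$c|u|_{A_{T+1}}<|b|_{A_{T+1}}<|u|_{A_{T+1}}.$$
For $c$ close to one this has probability below $\epsilon$.

Take a union bound over this event, the failure of (5), and at most $T$ failures of (8). The total probability is below $(T+2)\epsilon=\delta$. Outside these events, Lemma 1(a) shows that the true output is $A_{T+1}$, and it fails on some triplet. ∎

## Appendix D

*Proof of Theorem 3:*

**Step 1: the construction.** Put $d=D-1$ and $N=T+1$. Let $U$ be the span of the first $d$ coordinate vectors, and let $f_0$ be the last coordinate vector. Let $v(\tau)\in U$ be the unit vector in the direction $(1,\tau,\dots,\tau^{d-1})$, and put $u=v(0)$. The matrices $v(\tau)v(\tau)^T$ span the space $\mathcal H$ of $d\times d$ Hankel matrices, of dimension $2d-1$.

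We use small parameters $\eta,\theta,\zeta\in(0,1)$, chosen in this order. Draw $\tau_0,\dots,\tau_N$ uniformly from $[0,1]$ and $\eta_1,\dots,\eta_N$ uniformly from $(0,\eta)$, all independently. Put
$$v_k=v(\tau_k),\qquad \alpha_k=\angle(v_{k-1},v_k)+\eta_k\in(0,\pi).$$
Starting from $f_0$, define
$$w_k=\frac{f_k-\cos\theta\,v_k}{\sin\theta},\qquad x_k(\alpha)=\cos\alpha\,v_k+\sin\alpha\,w_k,\qquad f_{k+1}=x_k(\alpha_{k+1}). \tag{9}$$
By induction $w_k\notin U$. We have $x_k(0)=v_k$ and $x_k(\theta)=f_k$, and we put
$$b_k=x_k(\theta/2)=\frac{f_k+v_k}{2\cos(\theta/2)} .$$

Fix distinct nodes $t_1,\dots,t_{2d-2}\in(0,1]$. The *ideal pool* has the chain $z_k=(u,b_k)$ for $1\le k\le N$, and the set
$$Z_0=\{(u,v(t_i)),\ (v(t_i),u):i\le 2d-2\}\cup\{(f_0,u),\ (u,b_0)\}.$$
It has $T+4D-5$ triplets. The *actual pool* replaces each $(a,b)$ by $((1-\zeta)a,b)$.

We take $\theta\le4^{-4}$. Let $\mathcal E$ be the event that $\sin\alpha_k\ge\theta^{1/4}$ for all $k$. Its probability tends to one as $\theta\to0$.

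**Step 2: linear independence.** We claim that the matrices $E_k=v_{k-1}v_k^T+v_kv_{k-1}^T$, $1\le k\le N$, are almost surely linearly independent modulo $\mathcal H$.

Extend $(\tau_k)$ to an infinite i.i.d. sequence. After the normalizing factors are removed, dependence of $E_1,\dots,E_k$ modulo $\mathcal H$ is a system of polynomial equations in the $\tau$'s. It thus has probability zero or one. Let $k$ be the first index for which the probability is one. Then almost surely
$$E_k\in\mathcal H+\mathrm{span}(E_1,\dots,E_{k-1}).$$
By stationarity the same relation holds after any shift of the indices. By induction, every $E_j$ lies in this one space.

The pairs $(\tau_{j-1},\tau_j)$ are almost surely dense in $[0,1]^2$, and the vectors $v(\tau)$ span $U$. So the $E_j$ span all symmetric matrices on $U$. It follows that
$$k-1\ge\frac{d(d+1)}2-(2d-1)=\frac{(D-2)(D-3)}2\ge N .$$

**Step 3: the actual pool is clean with probability close to one.** We look for $A\succ0$ under which every $v(\tau)$ has length one and every pair $(v_k,w_k)$ is orthonormal. Such a matrix gives length one to every vector of the ideal pool. It therefore satisfies the actual pool for every $\zeta$.

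Declare $w_N$ to have length one and to be $A$-orthogonal to $U$. On $U$ let $A$ equal $I+\Gamma$ with $\Gamma\perp\mathcal H$, so that all $v(\tau)$ have length one. Then $(v_N,w_N)$ is orthonormal. If $(v_k,w_k)$ is orthonormal, then $|f_k|_A=1$. By (9), the pair $(v_{k-1},w_{k-1})$ is then orthonormal provided that $v_{k-1}^TAf_k=\cos\alpha_k$.

Let $p_k$ be the $U$-component of $f_k$ in the decomposition $R^D=U\oplus\mathrm{span}(w_N)$. It suffices to solve
$$v_{k-1}^T\Gamma p_k=\cos\alpha_k-v_{k-1}^Tp_k\quad(1\le k\le N) \tag{10}$$
with $\Gamma\perp\mathcal H$ and $\|\Gamma\|<1$. From (9),
$$p_N=\cos\theta\,v_N,\qquad p_{k-1}=\cos\theta\,v_{k-1}+\frac{\sin\theta}{\sin\alpha_k}\,(p_k-\cos\alpha_k\,v_{k-1}).$$
Hence $p_k\to v_k$ as $\theta\to0$.

In the limit system, the equations are independent by Step 2, and each right side is at most $\eta$ in absolute value. Its least-norm solution has norm at most $C\eta$, where $C$ is almost surely finite and depends only on the $\tau$'s. Fix $\eta$ so that $C\eta<1/2$ with probability close to one. The least-norm solution of a system of independent equations is continuous in the coefficients. So for all small enough $\theta$, (10) has a solution with $\|\Gamma\|<1$ with probability close to one.

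**Step 4: a matrix that satisfies the pool makes $w_N$ short.** Assume $\mathcal E$. First let $A\succeq0$ have nonnegative gap on the ideal pool.

Multiplying $|v(\tau)|_A^2-|u|_A^2$ by $\sum_{i<d}\tau^{2i}$ gives a polynomial of degree at most $2d-2$. It vanishes at $0,t_1,\dots,t_{2d-2}$. Hence $|v(\tau)|_A=|u|_A$ for all $\tau$.

Suppose $|f_k|_A\le|u|_A$, as is true for $k=0$. The quantity
$$q(\alpha)=|x_k(\alpha)|_A^2-|u|_A^2$$
is an affine function of the point $P(\alpha)=(\cos2\alpha,\sin2\alpha)$. We know that $q(0)=0$, $q(\theta)\le0$ and $q(\theta/2)\ge0$. For $\theta<\alpha<\pi$, the chords $[P(0),P(\theta)]$ and $[P(\theta/2),P(\alpha)]$ cross at an interior point. The affine function is nonpositive there, which forces $q(\alpha)\le0$.

On $\mathcal E$ we have $\alpha_{k+1}>\theta$, so $|f_{k+1}|_A\le|u|_A$ and the induction continues. Taking $k=N$ and $\alpha=\pi/2$ gives $|w_N|_A\le|u|_A$.

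It follows that, for all small enough $\zeta$,
$$|w_N|_A<2|u|_A\quad\text{for every }A\succeq0\text{ that satisfies the actual pool.} \tag{11}$$
Otherwise, counterexamples of trace one have a limit point $A$ as $\zeta\to0$. It has nonnegative gap on the ideal pool and $|w_N|_A\ge2|u|_A$, so $|u|_A=0$. Then $A$ vanishes on every $v(\tau)$ and on $f_0$, contradicting $\mathrm{tr}A=1$.

Property (11) is monotone in $\zeta$. Once $\theta$ is fixed, we can thus choose a deterministic $\zeta$ for which it holds on $\mathcal E$ outside an event of arbitrarily small probability.

**Step 5: a matrix chosen before step $k$ makes $w_k$ long.** Let $1\le k\le N$. Let $B\succeq0$ be nonzero and depend only on the coins and on the draws with index below $k$. Put $\mu=\max\{|x|_B:x\in U,\ |x|=1\}$. We claim that
$$|w_k|_B>\theta^{-1/2}\mu \tag{12}$$
with probability tending to one as $\theta\to0$, uniformly in $B$.

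Condition on the coins and the earlier draws. Let $\Phi$ be the invertible linear map that fixes $U$ pointwise and sends $f_0$ to $w_{k-1}$. Let $\sigma^2$ be the top eigenvalue of $\Phi^TB\Phi$, with unit eigenvector $\phi$. Then $\sigma>0$ and $\sigma\ge\mu$. Put
$$y=\cos\alpha_k\,v_{k-1}+\sin\alpha_k\,f_0-v_k .$$
By (9), $\sin\theta\,w_k=\Phi\big(y+(1-\cos\theta)v_k\big)$. Therefore
$$\theta\,|w_k|_B\ge\sigma\big(|\phi^Ty|-\theta^2/2\big),$$
and (12) holds whenever $|\phi^Ty|>2\sqrt\theta$.

For fixed $\phi$ and $\tau_{k-1}$, we have $\phi^Ty\ne0$ almost surely. There are two cases.

- If $(\phi^Tv_{k-1},\phi^Tf_0)\ne(0,0)$, then for each $\tau_k$ only finitely many $\alpha_k$ give zero.
- Otherwise $\phi\in U$, and $\phi^Ty=-\phi^Tv(\tau_k)$ vanishes for only finitely many $\tau_k$.

The law of $y$ does not depend on $\theta$. The function $\Pr[|\phi^Ty|\le2\sqrt\theta]$ is upper semicontinuous on the compact set of pairs $(\phi,\tau_{k-1})$, and it decreases pointwise to zero as $\theta\downarrow0$. By Dini's theorem the convergence is uniform. This proves the claim.

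On $\mathcal E$, inequality (12) propagates along the chain. Suppose $|w_j|_B>\theta^{-1/2}\mu$ with $j<N$. Then $|f_{j+1}|_B>(\theta^{-1/4}-1)\mu\ge3\mu$, so
$$|b_{j+1}|_B\ge\frac{|f_{j+1}|_B-\mu}2>\mu\ge|u|_B,\qquad |w_{j+1}|_B\ge\frac{|f_{j+1}|_B-\mu}{\theta}>\theta^{-1/2}\mu .$$
The strict inequalities hold even if $\mu=0$. Thus $B$ satisfies every $z_s$ with $s>k$, in both the ideal and the actual pool.

**Step 6: conclusion.** Choose $\eta$, $\theta$ and $\zeta$, and then rescale the chain by Lemma 1(b), so that all the exceptional events have total probability below $\delta$. Rescaling does not affect Steps 3 to 5.

Apply Step 5 to $B=A_k$ in the truncated run. For $k\le T$ it shows that $A_k$ satisfies all later triplets of the chain. By Lemma 1, the true and truncated runs coincide. For $k=N$ it shows that a nonzero output has $|w_N|_{A_N}>2|u|_{A_N}$, so by (11) it does not satisfy the pool. A zero output satisfies no triplet.

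Hence, with probability above $1-\delta$, the pool is clean and the learner fails on it. Averaging gives a fixed clean pool on which the learner fails with probability above $1-\delta$. ∎

## Appendix E

*Proof of Theorem 4:*

The constraints (3) define a nonempty convex cone of positive definite matrices. The objective has compact sublevel sets, so $H_j$ exists, and $H_1=I$.

Optimality under scaling gives $\mathrm{tr}H_j=D$. Optimality in the direction of any $A$ in the cone gives $\mathrm{tr}(H_j^{-1}A)\le\mathrm{tr}A$. The cones are nested, so $\mathrm{tr}(H_j^{-1}H_{j+1})\le D$ and
$$H_{j+1}\preceq DH_j. \tag{13}$$

Fix a triplet $z=(a,b)$ and put $p=b-a$ and $q=b+a$, so that $\Delta_z(A)=p^TAq$. Both vectors are nonzero because the pool is clean. Let $\psi_j$ be their angle in the inner product $H_j$. Call $z$ *exposed* at stage $j$ if
$$\psi_j\ge\psi^*:=2\arctan\big((2D+1)^{-1/2}\big).$$

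Suppose $z$ is not exposed at stage $j$. Normalize $p,q$ to $\hat p,\hat q$ of unit $H_j$-length, and put $a'=(\hat q-\hat p)/2$ and $b'=(\hat q+\hat p)/2$. For some $c>0$ and all $A$,
$$\Delta_z(A)=c\,(|b'|_A^2-|a'|_A^2).$$
Here $|a'|_{H_j}=\sin(\psi_j/2)$ and $|b'|_{H_j}=\cos(\psi_j/2)$, so $\Delta_z(H_j)>2Dc\,|a'|_{H_j}^2\ge0$. If $j<J$, then (13) gives $\Delta_z(H_{j+1})\ge-Dc\,|a'|_{H_j}^2$. Therefore
$$\Delta_z(H_j)+2\Delta_z(H_{j+1})>0. \tag{14}$$

If $z$ is never exposed, every $H_j$ satisfies it, and so does $\hat A$. Otherwise let $i$ be its first exposed stage. A probe at that stage fails to satisfy $z$ exactly when $(\phi^Tp)(\phi^Tq)\le0$. Given the past, this has probability
$$\frac{\psi_i}\pi\ge\frac{\psi^*}\pi>\frac1{2\sqrt{2D+1}}, \tag{15}$$
because $\arctan x>\pi x/4$ on $(0,1)$. So, except with probability at most $\epsilon$, $z$ belongs to $W$ after stage $i$. Assume this. Then all $H_j$ with $j\ne i$ satisfy $z$, and it remains to compensate for the term $2^iH_i$.

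- If $i\ge2$, then (14) with $j=i-1$ shows that the preceding term compensates for it.
- If $i=1$, then $2\Delta_z(H_1)\ge-2|a|^2$. Since $J\ge2$, constraint (3) gives $2^J\Delta_z(H_J)\ge4D(|a|^2+|b|^2)$.

In both cases $\Delta_z(\hat A)>0$. Averaging over the pool bounds the expected error by $\epsilon$. A union bound gives the statement for $\epsilon=\delta/n$.

Finally, replace each probe by $\phi\phi^T+sH_j$ with $s>0$. Up to a positive factor, its gap on $z$ has the law of
$$\cos^2(\psi_j/2)\,g_1^2-\sin^2(\psi_j/2)\,g_2^2+s\cos\psi_j,$$
where $g_1,g_2$ are independent standard normal variables. This expression decreases in $\psi_j$. At $\psi_j=\psi^*$, the probability that it is nonpositive tends to $\psi^*/\pi$ as $s\to0$. The last inequality in (15) is strict, so a small $s$ depending only on $D$ preserves the bound. ∎
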